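\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\newcommand{\var}{{\rm var}}
\newcommand{\Gap}{{\rm Gap}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Can moments tell which ergodic averages have finite asymptotic variance?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deligiannidis and Lee proved that a pseudo-marginal chain gives finite asymptotic variance to every $L^{2}$ function of its primary variable if the marginal chain is variance bounding and the noise has bounded second moment. We show that no condition on the positive integer moments of the noise is both necessary and sufficient for this conclusion. We take Gaussian random walk proposals and a target $e^{-V}$ with $V$ convex, $\nabla V$ Lipschitz and $|\nabla V|\to\infty$, and fix all these moments to be those of log-normal noise whose logarithm has variance $\sigma^{2}(x)$. We then determine exactly when the conclusion holds for every such noise, for the log-normal noise itself, and for at least one such noise. The first fails whenever $\sigma^{2}\to\infty$, the second holds if and only if $\sigma^{2}=O(1+|\nabla V|)$, and the third holds up to an explicit threshold of order $|\nabla V|^{2}$. We also show, for irreducible reversible chains, that $|f|$ determines whether a centred $L^{2}$ function $f$ has finite asymptotic variance only when the jump chain is variance bounding.
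\end{abstract}

\section{Introduction}

Let $(\Phi_{n})_{n\geq1}$ be a stationary Markov chain whose kernel $\Pi$ is reversible with respect to a probability measure $\mu$. For $f\in L^{2}(\mu)$, the usual measure of the error made in estimating $\mu(f)$ by an ergodic average is the asymptotic variance
\[
\var(f,\Pi):=\lim_{n\to\infty}\frac{1}{n}\var\Big\{\sum_{i=1}^{n}f(\Phi_{i})\Big\}\in[0,\infty].
\]
It is finite for all such $f$ exactly when $\Pi$ is variance bounding \citep{RR08}. A Metropolis--Hastings chain whose acceptance probability is not bounded away from zero lacks this property, and one then needs a way to recognize the functions that remain safe. \citet{DL18} gave criteria of two kinds, and both are moment conditions. The first concerns the function. If the jump chain is variance bounding and $\varrho$ is the probability of a jump, then a centred $f\in L^{2}(\mu)$ has finite asymptotic variance if and only if $\mu(f^{2}/\varrho)<\infty$. The second concerns the noise in a pseudo-marginal chain. This paper asks how far criteria of either kind can go.

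A pseudo-marginal chain \citep{Be03,AR09} is obtained from a marginal Metropolis--Hastings chain, with target $\bar{\pi}$ and proposal $\bar{q}$, by multiplying each evaluation of $\bar{\pi}(x)$ by a noise variable $U_{x}\geq0$ of mean one. Write $P$ for its kernel and $s(x):=\E[U_{x}^{2}]$. Since the user is interested in functions of $x$ alone, the natural substitute for variance bounding is
\begin{equation}
\var(f,P)<\infty\quad\text{for every }f\in L^{2}(\bar{\pi}).\tag{F}\label{eq:F}
\end{equation}
Theorem~3 of \citet{DL18} gives (\ref{eq:F}) when the marginal chain is variance bounding and $s$ is bounded. For independent proposals, their Corollary~3 shows that $s$ decides whether (\ref{eq:F}) holds. The best general necessary condition that we know of comes from Theorem~2 of \citet{Sh24}, which is stated for chains with a left spectral gap: $s/\kappa$ must be bounded, where $\kappa(x)$ is the expected marginal Metropolis--Hastings ratio of a proposal from $x$. For a Gaussian random walk on a Gaussian target, $\log\kappa$ is quadratic, so the two conditions are very far apart.

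Several results bear on the range between them. \citet[Remark~34 and Theorem~45]{AV15} found that light-tailed random walk Metropolis chains tolerate some growth of the noise in the tails, and gave sufficient conditions for geometric or polynomial ergodicity. In the other direction, \citet{LL14} showed that the noise arising in approximate Bayesian computation can destroy variance bounding when proposals are local. \citet{ALPW22} bounded the asymptotic variance through weak Poincar\'e inequalities, in terms of norms stronger than that of $L^{2}$. \citet{AV16} compared noise distributions through the convex order, and observed that comparing their variances is not enough. The standard model for the noise is log-normal \citep{BDD14,DPDK15,STRR15}, usually with a variance that does not depend on $x$. As far as we know, the exact condition for (\ref{eq:F}) has not been found for random walk proposals even in this model, once the variance is allowed to grow.

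Our main result, Theorem~\ref{thm:main}, concerns Gaussian random walk proposals on $\R^{d}$ and targets $\bar{\pi}\propto e^{-V}$ with $V$ convex, $\nabla V$ Lipschitz and $|\nabla V|\to\infty$. We prescribe every positive integer moment of $U_{x}$ to be that of a log-normal variable with $\var(\log U_{x})=\sigma^{2}(x)$, and find three different thresholds. If $\sigma^{2}\to\infty$, however slowly, some noise with these moments violates (\ref{eq:F}). The log-normal noise satisfies (\ref{eq:F}) if and only if $\sigma^{2}=O(1+|\nabla V|)$. A third noise with the same moments satisfies (\ref{eq:F}) if and only if $s/\kappa$ is bounded, which allows $\sigma^{2}$ to be of order $|\nabla V|^{2}$. Thus the bound on $s$ assumed by Deligiannidis and Lee cannot be replaced by any rate of growth, and the necessary condition of Sherlock is attained. Between the two, even the whole moment sequence can leave (\ref{eq:F}) undecided.

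Our second result, Theorem~\ref{thm:modulus}, concerns moment conditions on the function. If an irreducible reversible chain has a jump chain that is not variance bounding, then there are two centred $L^{2}$ functions with the same absolute value, one with finite and one with infinite asymptotic variance. So the criterion of \citet{DL18} already covers every such chain that admits a criterion in terms of $|f|$.

We write $L_{0}^{2}(\mu)$ for the centred functions in $L^{2}(\mu)$, and $\wedge$, $\vee$ for minimum and maximum. Results of \citet{DL18} are numbered as in the 2016 arXiv version. The Dirichlet form and right spectral gap of $\Pi$ are
\[
\mathcal{E}_{\Pi}(g):=\frac{1}{2}\int\mu(\dd x)\Pi(x,\dd y)[g(y)-g(x)]^{2},\qquad\Gap(\Pi):=\inf_{g\in L_{0}^{2}(\mu),\,\mu(g^{2})=1}\mathcal{E}_{\Pi}(g).
\]
For $f\in L_{0}^{2}(\mu)$, let $\|f\|_{\Pi}$ be the least $C$ such that $|\mu(fg)|\leq C\mathcal{E}_{\Pi}(g)^{1/2}$ for all $g\in L^{2}(\mu)$, or $\infty$ if there is none. The spectral theorem gives \citep{KV86,CPS90}
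\begin{equation}
\var(f,\Pi)=2\|f\|_{\Pi}^{2}-\mu(f^{2}).\label{eq:variational}
\end{equation}
By the uniform boundedness principle, this is finite on all of $L_{0}^{2}(\mu)$ if and only if $\Gap(\Pi)>0$. Finally, suppose that $\Pi(x,\cdot)=K(x,\cdot)+[1-\varrho(x)]\delta_{x}$, where $K(x,\cdot)$ is a measure of mass $\varrho(x)\leq1$. Then, for $g\in L^{2}(\mu)$ and $f\in L_{0}^{2}(\mu)$,
\begin{equation}
\mathcal{E}_{\Pi}(g)\leq2\mu(\varrho g^{2}),\qquad\var(f,\Pi)\geq\mu(f^{2}/\varrho)-\mu(f^{2}).\label{eq:holding}
\end{equation}
The first bound follows from $(a-b)^{2}\leq2a^{2}+2b^{2}$ and reversibility. The second, which is contained in Theorem~1 of \citet{DL18}, follows from the first and (\ref{eq:variational}) on taking $g=f/(\varrho\vee\epsilon)$ and letting $\epsilon\downarrow0$.

\section{Pseudo-marginal chains and their holding times}

Let $\bar{\pi}$ be a probability measure on $\mathsf{X}$ that gives some set a probability strictly between $0$ and $1$, and let $\bar{q}$ be a Markov kernel. We assume that both have densities with respect to a common reference measure, and put
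\[
\bar{r}(x,y):=\frac{\bar{\pi}(y)\bar{q}(y,x)}{\bar{\pi}(x)\bar{q}(x,y)},
\]
with value $0$ when the denominator vanishes. A \emph{noise} is a Markov kernel $Q=(Q_{x})$ from $\mathsf{X}$ to $[0,\infty)$ such that each $Q_{x}$ has mean one and finite second moment $s(x)$. We let $U_{x}$ and $U_{y}$ denote independent variables with laws $Q_{x}$ and $Q_{y}$, and write $\nu_{x}(\dd u):=uQ_{x}(\dd u)$.

The pseudo-marginal chain lives on $\mathsf{E}:=\mathsf{X}\times(0,\infty)$. Its accepted moves are described by
\[
K(x,u;\dd y,\dd v):=\bar{q}(x,\dd y)Q_{y}(\dd v)\Big\{1\wedge\bar{r}(x,y)\frac{v}{u}\Big\},\qquad\varrho(x,u):=K(x,u;\mathsf{E}),
\]
and its kernel $P:=K+(1-\varrho)I$ is reversible with respect to $\pi(\dd x,\dd u):=\bar{\pi}(\dd x)\nu_{x}(\dd u)$. Functions on $\mathsf{X}$ are also regarded as functions on $\mathsf{E}$.

Two averages over the noise will be important. The first is the mean holding time at $x$ in stationarity,
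\[
H(x):=\int\frac{\nu_{x}(\dd u)}{\varrho(x,u)}\in[1,\infty],
\]
whose $\bar{\pi}$-essential supremum we denote by $\bar{H}$. The second is the kernel $\hat{P}:=\hat{K}+(1-\hat{\varrho})I$ on $\mathsf{X}$, where
\[
\hat{K}(x,\dd y):=\bar{q}(x,\dd y)\hat{\alpha}(x,y),\qquad\hat{\alpha}(x,y):=\E[U_{x}\wedge\bar{r}(x,y)U_{y}],\qquad\hat{\varrho}(x):=\hat{K}(x,\mathsf{X}).
\]
The measure $\bar{\pi}(\dd x)\hat{K}(x,\dd y)$ is the $(x,y)$-marginal of $\pi(\dd x,\dd u)K(x,u;\dd y,\dd v)$. Hence $\hat{P}$ is $\bar{\pi}$-reversible, and $\mathcal{E}_{\hat{P}}(g)=\mathcal{E}_{P}(g)$ for $g\in L^{2}(\bar{\pi})$. Jensen's inequality gives $\hat{\alpha}\leq1\wedge\bar{r}$, as in Lemma~1 of \citet{AV15}, and also
\begin{equation}
\hat{\varrho}(x)=\int\nu_{x}(\dd u)\varrho(x,u)\geq\frac{1}{H(x)}.\label{eq:jensen}
\end{equation}

\begin{prop}
\label{prop:criterion}Property (\ref{eq:F}) holds if and only if $\bar{H}<\infty$ and $\Gap(\hat{P})>0$.
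\end{prop}

\begin{proof}
Assume (\ref{eq:F}). By (\ref{eq:holding}), $\bar{\pi}(f^{2}H)<\infty$ for every $f\in L_{0}^{2}(\bar{\pi})$. Taking $f=\one_{B}-\bar{\pi}(B)$ with $0<\bar{\pi}(B)<1$ gives $\bar{\pi}(H)<\infty$. So $\bar{\pi}(f^{2}H)<\infty$ for every $f\in L^{2}(\bar{\pi})$, which forces $\bar{H}<\infty$. Restricting to test functions of $x$ alone gives $\|f\|_{\hat{P}}\leq\|f\|_{P}<\infty$ on $L_{0}^{2}(\bar{\pi})$, so $\Gap(\hat{P})>0$.

For the converse, fix $g\in L^{2}(\pi)$ and define
\[
\bar{g}(x):=\int\nu_{x}(\dd u)g(x,u),\qquad e(x,u):=\int_{\mathsf{E}}K(x,u;\dd z)[g(z)-g(x,u)]^{2},
\]
so that $\pi(e)=2\mathcal{E}_{P}(g)$. The measure $K(x,u\vee u';\cdot)$ is dominated by both $K(x,u;\cdot)$ and $K(x,u';\cdot)$, and has mass $\varrho(x,u)\wedge\varrho(x,u')$. Integrating
\[
[g(x,u)-g(x,u')]^{2}\leq2[g(z)-g(x,u)]^{2}+2[g(z)-g(x,u')]^{2}
\]
over $z$ against this measure yields
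\[
\{\varrho(x,u)\wedge\varrho(x,u')\}[g(x,u)-g(x,u')]^{2}\leq2e(x,u)+2e(x,u').
\]
By the Cauchy--Schwarz inequality, for $\pi$-almost every $(x,u)$,
\[
\varrho(x,u)[g(x,u)-\bar{g}(x)]^{2}\leq\int\frac{\varrho(x,u)\,\nu_{x}(\dd u')}{\varrho(x,u)\wedge\varrho(x,u')}\int\nu_{x}(\dd u')\{2e(x,u)+2e(x,u')\}.
\]
As $\varrho\leq1$, the first integrand is at most $1/\varrho(x,u')$, so the first integral is at most $\bar{H}$. Therefore $\pi(\varrho(g-\bar{g})^{2})\leq8\bar{H}\mathcal{E}_{P}(g)$, and (\ref{eq:holding}) gives $\mathcal{E}_{P}(g-\bar{g})\leq16\bar{H}\mathcal{E}_{P}(g)$. By the triangle inequality,
\[
\mathcal{E}_{\hat{P}}(\bar{g})^{1/2}=\mathcal{E}_{P}(\bar{g})^{1/2}\leq5\bar{H}^{1/2}\mathcal{E}_{P}(g)^{1/2}.
\]
For $f\in L_{0}^{2}(\bar{\pi})$ we have $\pi(fg)=\bar{\pi}(f\bar{g})$, and so $\|f\|_{P}\leq5\bar{H}^{1/2}\|f\|_{\hat{P}}<\infty$.
\end{proof}

The second moment of the noise confines $H$ to an interval, whose endpoints involve
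\begin{equation}
\kappa(x):=\int\bar{q}(x,\dd y)\bar{r}(x,y),\qquad\gamma(x):=\int\bar{q}(x,\dd y)\Big\{\frac{1}{s(y)}\wedge\frac{\bar{r}(x,y)}{s(x)}\Big\}.\label{eq:kappagamma}
\end{equation}
Here $\gamma$ is the acceptance probability that one would have if each $U_{x}$ took only the values $0$ and $s(x)$, as in the simplest of the chains studied by \citet{LL14}.

\begin{lem}
\label{lem:interval}For any noise, $s/\kappa\leq H\leq2/\gamma$.
\end{lem}

\begin{proof}
The lower bound follows from $\varrho(x,u)\leq\kappa(x)/u$ and $\int u\,\nu_{x}(\dd u)=s(x)$; compare Theorem~2 of \citet{Sh24}. For the upper bound we use Lemma~1 of \citet{DL18}: if $Y\geq0$ has mean one and $c>0$, then $\E[1\wedge(Y/c)]\geq(\E[Y^{2}]+c)^{-1}$. When $\bar{r}(x,y)>0$ we take $Y=U_{y}$ and $c=u/\bar{r}(x,y)$, and note that
\[
s(y)+\frac{u}{\bar{r}(x,y)}\leq\Big\{1+\frac{u}{s(x)}\Big\}\Big\{s(y)\vee\frac{s(x)}{\bar{r}(x,y)}\Big\}.
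\]
Hence $1/\varrho(x,u)\leq\{1+u/s(x)\}/\gamma(x)$, and it remains to integrate against $\nu_{x}$.
\end{proof}

\section{Random walk Metropolis}

\subsection{Three thresholds for one moment sequence}

Throughout this section we make the following assumption.

\begin{enumerate}
\item[(A)] $\mathsf{X}=\R^{d}$ and $\bar{q}(x,y)=\varphi(y-x)$, where $\varphi$ is the $N(0,hI_{d})$ density and $h>0$. The target density is proportional to $e^{-V}$, where $V$ is convex and differentiable, $\nabla V$ is $L$-Lipschitz, and $G(x):=|\nabla V(x)|\to\infty$ as $|x|\to\infty$.
\end{enumerate}

This covers every strongly log-concave target whose log-density has a Lipschitz gradient. Under (A),
\begin{equation}
-\nabla V(x)\cdot z-\frac{L}{2}|z|^{2}\leq\log\bar{r}(x,x+z)\leq-\nabla V(x)\cdot z.\label{eq:taylor}
\end{equation}
Exponentiating and integrating against $\varphi$ gives
\begin{equation}
\frac{hG(x)^{2}}{2(1+Lh)}-\frac{d}{2}\log(1+Lh)\leq\log\kappa(x)\leq\frac{hG(x)^{2}}{2}.\label{eq:kappabounds}
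\end{equation}

For a measurable function $\sigma:\R^{d}\to(0,\infty)$, let $\mathcal{M}(\sigma)$ be the set of noises with
\begin{equation}
\E[U_{x}^{n}]=\exp\{n(n-1)\sigma^{2}(x)/2\},\qquad x\in\R^{d},\quad n=1,2,\ldots.\label{eq:moments}
\end{equation}
One member is the \emph{log-normal noise}, for which $\log U_{x}\sim N(-\sigma^{2}(x)/2,\sigma^{2}(x))$. All members have $s=e^{\sigma^{2}}$, and so they share the function $\gamma$ in (\ref{eq:kappagamma}).

\begin{thm}
\label{thm:main}Assume (A), and let $\sigma:\R^{d}\to(0,\infty)$ be measurable.
\begin{enumerate}
\item Every noise in $\mathcal{M}(\sigma)$ satisfies (\ref{eq:F}) if and only if ${\rm ess}\inf\gamma>0$. This condition holds if $\sigma$ is bounded, and fails if $\sigma(x)\to\infty$ as $|x|\to\infty$.
\item The log-normal noise satisfies (\ref{eq:F}) if and only if, for some $C<\infty$,
\[
\sigma^{2}(x)\leq C\{1+|\nabla V(x)|\}\quad\text{for almost every }x.
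\]
\item At least one noise in $\mathcal{M}(\sigma)$ satisfies (\ref{eq:F}) if and only if, for some $C<\infty$,
\[
\sigma^{2}(x)\leq\log\kappa(x)+C\quad\text{for almost every }x.
\]
\end{enumerate}
\end{thm}

Taking $\sigma^{2}=1+hG^{2}/\{2(1+Lh)\}$ and using (\ref{eq:kappabounds}), we obtain the following from parts 2 and 3.

\begin{cor}
For every marginal chain satisfying (A), there are two noises with the same finite moments of all positive integer orders at every $x$, such that (\ref{eq:F}) holds for one and fails for the other.
\end{cor}

\begin{example*}
Let $\bar{\pi}=N(0,I_{d})$, so that $G(x)=|x|$, $L=1$ and the lower bound in (\ref{eq:kappabounds}) is an equality. For $\sigma^{2}(x)=c(1+|x|^{2})^{a/2}$ with $c>0$ and $a\geq0$, Theorem~\ref{thm:main} reads as follows.
\begin{center}
\begin{tabular}{ll}
\hline
(\ref{eq:F}) holds for & if and only if\\
\hline
every noise in $\mathcal{M}(\sigma)$ & $a=0$\\
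the log-normal noise & $a\leq1$\\
some noise in $\mathcal{M}(\sigma)$ & $a<2$, or $a=2$ and $c\leq h/\{2(1+h)\}$\\
\hline
\end{tabular}
\end{center}
Take $a=2$ and $c\leq h/\{2(1+h)\}$. The bound (\ref{eq:lognormal}) below shows that the log-normal noise has $H(x)\geq e^{\epsilon|x|^{2}}/2$ for some $\epsilon>0$. By (\ref{eq:holding}), the function $e^{b|x|^{2}}$ with $b$ slightly below $1/4$ has infinite asymptotic variance under this noise. It has finite asymptotic variance under another noise with the same moments.
\end{example*}

\begin{rem}
Theorem~\ref{thm:main} is also a statement about central limit theorems. Under (A) the pseudo-marginal chain is irreducible and aperiodic. For such a reversible chain and $f\in L_{0}^{2}(\pi)$, finite asymptotic variance implies a $\sqrt{n}$-CLT \citep{KV86}, and the converse was recently proved by \citet[Corollary~3.3]{BRZ26}.
\end{rem}

\begin{rem}
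Property (\ref{eq:F}) concerns all of $L^{2}(\bar{\pi})$, and we do not claim that its failure gives any bounded function an infinite asymptotic variance. The failure does affect the estimation of probabilities. By Proposition~\ref{prop:rwm} below, $\bar{H}=\infty$ in that case, so for each $n$ there is a set $B\subseteq\{H\geq n\}$ with $0<\bar{\pi}(B)\leq1/2$. By (\ref{eq:holding}), the integrated autocorrelation time $\var(\one_{B},P)/\var_{\bar{\pi}}(\one_{B})$ is at least $n/2-1$.
\end{rem}

\begin{rem}
Some growth of $|\nabla V|$ is needed to separate the three thresholds. If $\nabla V$ is bounded then so is $\kappa$, and Proposition~\ref{prop:criterion} and Lemma~\ref{lem:interval} show that (\ref{eq:F}) requires $s$ to be essentially bounded.
\end{rem}

To prove the theorem we first remove the spectral condition from Proposition~\ref{prop:criterion}. We then construct two members of $\mathcal{M}(\sigma)$ whose holding times are comparable to $1/\gamma$ and to $1\vee(s/\kappa)$, the two extremes allowed by Lemma~\ref{lem:interval}.

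\subsection{Reduction to holding times}

The next result is a pseudo-marginal counterpart of the theorem of \citet{JH00} that geometric ergodicity of a random walk Metropolis chain on a super-exponential target is decided by its acceptance probability. The use of compactness of the accepted part of the kernel follows \citet{AP07}.

\begin{prop}
\label{prop:rwm}Assume (A). For any noise, (\ref{eq:F}) holds if and only if $\bar{H}<\infty$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:criterion}, it is enough to show that $\bar{H}<\infty$ implies $\Gap(\hat{P})>0$. We first show that $\hat{K}$ is compact on $L^{2}(\bar{\pi})$. The unitary map $g\mapsto\bar{\pi}^{1/2}g$ turns it into the integral operator on $L^{2}(\R^{d},\dd x)$ with kernel
\[
k(x,y)=\varphi(y-x)\bar{r}(x,y)^{-1/2}\hat{\alpha}(x,y)\leq\varphi(y-x)e^{-|\log\bar{r}(x,y)|/2}.
\]
We have $\int k(x,y)\dd x\leq1$. By (\ref{eq:taylor}) and the rotation invariance of $\varphi$,
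\[
\omega(x):=\int k(x,y)\dd y\leq\int\varphi(z)\big\{1\wedge e^{-G(x)|z_{1}|/2+L|z|^{2}/4}\big\}\dd z,
\]
which tends to $0$ as $|x|\to\infty$. The kernel $\one_{\{|x|\leq R\}}k(x,y)$ is Hilbert--Schmidt. By Schur's test, the remainder $\one_{\{|x|>R\}}k(x,y)$ has operator norm at most $\sup_{|x|>R}\omega(x)^{1/2}$. Letting $R\to\infty$ proves compactness.

Suppose now that $\bar{H}<\infty$ and $\Gap(\hat{P})=0$. There are $g_{n}\in L_{0}^{2}(\bar{\pi})$ of unit norm with $\mathcal{E}_{\hat{P}}(g_{n})\to0$, and we may assume that they converge weakly to some $g\in L_{0}^{2}(\bar{\pi})$. By compactness and (\ref{eq:jensen}),
\[
\bar{\pi}(g\hat{K}g)=\lim_{n}\bar{\pi}(g_{n}\hat{K}g_{n})=\lim_{n}\big\{\bar{\pi}(\hat{\varrho}g_{n}^{2})-\mathcal{E}_{\hat{P}}(g_{n})\big\}\geq1/\bar{H},
\]
so $g\neq0$. Weak lower semicontinuity gives $\mathcal{E}_{\hat{P}}(g)=0$. But $\hat{\alpha}>0$ everywhere, because each $U_{x}$ is positive with positive probability. Hence $g$ is almost everywhere constant, and being centred it is zero. This is a contradiction.
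\end{proof}

\subsection{Two distributions with log-normal moments}

That the log-normal distribution is not determined by its moments goes back to \citet{St94} and \citet{He63}. Discrete distributions with the same moments were given by \citet{Ch70} and \citet{Le81}, and many related constructions using $q$-series can be found in \citet{Ch03} and \citet{BBY04}. We do not claim that the two distributions below are new. What we need are the bounds (\ref{eq:twins}), whose constants do not depend on $\sigma$.

\begin{lem}
\label{lem:twins}For each $\sigma>0$ there are probability measures $Q^{+}$ and $Q^{-}$ on $[0,\infty)$, depending measurably on $\sigma$, whose $n$th moments equal $e^{n(n-1)\sigma^{2}/2}$ for all integers $n\geq1$, and which satisfy
\begin{equation}
\int u^{3/2}Q^{+}(\dd u)\leq9,\qquad Q^{-}((0,\infty))\leq2e^{-\sigma^{2}}.\label{eq:twins}
\end{equation}
\end{lem}

\begin{proof}
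Let $\theta:=e^{-\sigma^{2}}$ and $c_{k}:=\theta^{k(k-1)/2}/\prod_{j=1}^{k}(1-\theta^{j})$ for $k\geq0$. Euler's identity \citep[Section~1.3]{GR04} states that, for all real $z$,
\[
\Psi(z):=\sum_{k\geq0}c_{k}z^{k}=\prod_{j\geq0}(1+z\theta^{j}).
\]
In particular $\Psi(z)=(1+z)\Psi(\theta z)$, and $\Psi(-\theta^{-n})=0$ for all integers $n\geq0$. Since $\Psi(-1)=0$, we can define independent random variables $J$ and $N$ by
\[
\mathbb{P}(J=k)=\frac{2c_{k}}{\Psi(1)}\quad(k=1,3,5,\ldots),\qquad\mathbb{P}(N=k)=\frac{c_{k}\theta^{k}}{\Psi(\theta)}\quad(k=0,1,2,\ldots).
\]
Put $T:=\theta^{N-J}$. For real $p$,
\begin{equation}
\E[T^{p}]=\E[\theta^{-pJ}]\,\E[\theta^{pN}]=\frac{\Psi(\theta^{-p})-\Psi(-\theta^{-p})}{\Psi(1)}\cdot\frac{\Psi(\theta^{p+1})}{\Psi(\theta)}.\label{eq:mellin}
\end{equation}
For an integer $n\geq0$ this gives
\[
\E[T^{n}]=\prod_{j=1}^{n}\frac{1+\theta^{-j}}{1+\theta^{j}}=\theta^{-n(n+1)/2}.
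\]

Let $Q^{+}$ be the law of $\theta T$. Its $n$th moment is $\theta^{-n(n-1)/2}$, as required. If $\theta>1/2$, its second moment is less than $2$, and hence so is its moment of order $3/2$. If $\theta\leq1/2$, then $\prod_{j\geq1}(1-\theta^{j})>1/4$ and $\Psi(1)\geq2$, so $\mathbb{P}(J=k)\leq4\theta^{k(k-1)/2}$. Since $\theta T\leq\theta^{1-J}$,
\[
\int u^{3/2}Q^{+}(\dd u)\leq4\sum_{k\text{ odd}}\theta^{(k-1)(k-3)/2}=4(1+1+\theta^{4}+\theta^{12}+\cdots)\leq9.
\]

Taking $p=-1$ in (\ref{eq:mellin}) gives $\E[T^{-1}]=1-\Psi(-\theta)/\Psi(\theta)<1$. Therefore
\[
Q^{-}(B):=\E[T^{-1}\one_{B}(T)]+(1-\E[T^{-1}])\one_{B}(0)
\]
is a probability measure. For $n\geq1$ its $n$th moment is $\E[T^{n-1}]=\theta^{-n(n-1)/2}$. Finally, as $J\geq1$,
\[
Q^{-}((0,\infty))=\E[\theta^{J}]\,\E[\theta^{-N}]\leq\theta\,\frac{\Psi(1)}{\Psi(\theta)}=2\theta.\qedhere
\]
\end{proof}

\subsection{Noise with a bounded moment of order $3/2$}

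The first bound in (\ref{eq:twins}) is enough to attain the lower end of the interval in Lemma~\ref{lem:interval}.

\begin{prop}
\label{prop:threehalves}Assume (A) and $M:=\sup_{x}\E[U_{x}^{3/2}]<\infty$. Then
\[
H(x)\leq2(1+Lh)^{d/2}(1+M)^{2}\Big\{1+M+\frac{s(x)}{\kappa(x)}\Big\},\qquad x\in\R^{d}.
\]
In particular, (\ref{eq:F}) holds if and only if $s/\kappa$ is essentially bounded.
\end{prop}

The proof rests on an estimate of how well a move towards the mode can compensate for a large current value $u$ of the noise.

\begin{lem}
\label{lem:escape}Assume (A), and let $\delta:=\frac{1}{2}(1+Lh)^{-d/2}$. For all $x\in\R^{d}$ and $u>0$,
\[
\ell_{x}(u):=\int\bar{q}(x,\dd y)\{u\wedge\bar{r}(x,y)\}\geq\delta\,\{u\wedge u^{1/2}\wedge\kappa(x)\}.
\]
\end{lem}

\begin{proof}
For any vector $b$, the integral of $\varphi(z)e^{-L|z|^{2}/2}$ over $\{z:b\cdot z\geq0\}$ is at least $\delta$. With $b=-\nabla V(x)$, this and (\ref{eq:taylor}) give $\ell_{x}(1)\geq\delta$. Hence $\ell_{x}(u)\geq u\ell_{x}(1)\geq\delta u$ for $u\leq1$.

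Now let $p$ minimize $y\mapsto V(y)+|y-x|^{2}/(2h)$, and put
\[
b:=\nabla V(p)=\frac{x-p}{h},\qquad a:=\frac{h|b|^{2}}{2},\qquad D:=V(x)-V(p)-a.
\]
Convexity gives $V(x)-V(p)\geq b\cdot(x-p)=2a$, so $D\geq a\geq0$. We have $\varphi(p+z-x)=\varphi(z)e^{b\cdot z-a}$ and $\bar{r}(x,p+z)=e^{D+a}\bar{r}(p,p+z)$. Applying (\ref{eq:taylor}) at $p$, we obtain
\begin{equation}
e^{D}\varphi(z)e^{-L|z|^{2}/2}\leq\varphi(p+z-x)\bar{r}(x,p+z)\leq e^{D}\varphi(z).\label{eq:prox}
\end{equation}
The upper bound gives $\kappa(x)\leq e^{D}$. When $b\cdot z\geq0$ we also have
\[
\varphi(p+z-x)e^{2D}\geq e^{2D-a}\varphi(z)\geq e^{D}\varphi(z).
\]
Combining this with the lower bound in (\ref{eq:prox}) and integrating over $\{b\cdot z\geq0\}$ gives $\ell_{x}(e^{2D})\geq\delta e^{D}$. Since $\ell_{x}$ is non-decreasing, $\ell_{x}(u)\geq\delta\kappa(x)$ for $u\geq e^{2D}$.

It remains to treat $1\leq u\leq e^{2D}$. The function
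\[
(t,y)\mapsto\varphi(y-x)\exp\big[t\wedge\{V(x)-V(y)\}\big]
\]
is log-concave on $\R\times\R^{d}$. Marginals of log-concave functions are log-concave \citep{Pr73}, so $t\mapsto\log\ell_{x}(e^{t})-t/2$ is concave. It is at least $\log\delta$ at $t=0$ and at $t=2D$, and therefore on all of $[0,2D]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threehalves}]
Write $U_{y}=(1\wedge U_{y})^{1/3}\cdot U_{y}^{2/3}(1\vee U_{y})^{1/3}$. H\"older's inequality gives
\[
1=\E[U_{y}]\leq\E[1\wedge U_{y}]^{1/3}\,\E[U_{y}(1\vee U_{y})^{1/2}]^{2/3}\leq\E[1\wedge U_{y}]^{1/3}(1+M)^{2/3}.
\]
Using $1\wedge(ab)\geq(1\wedge a)(1\wedge b)$ for $a,b\geq0$, we deduce that
\[
\varrho(x,u)\geq\int\bar{q}(x,\dd y)\Big\{1\wedge\frac{\bar{r}(x,y)}{u}\Big\}\E[1\wedge U_{y}]\geq\frac{\ell_{x}(u)}{(1+M)^{2}u}.
\]
By Lemma~\ref{lem:escape}, $1/\varrho(x,u)\leq\delta^{-1}(1+M)^{2}\{1+u^{1/2}+u/\kappa(x)\}$. Integrating against $\nu_{x}$ gives the bound on $H$. The last assertion follows from this bound, Lemma~\ref{lem:interval} and Proposition~\ref{prop:rwm}.
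\end{proof}

\begin{rem}
The exponent $3/2$ used here is the largest that Lemma~\ref{lem:twins} could have supplied. If $\E[U^{2}]=e^{\sigma^{2}}$ and $\E[U^{3}]=e^{3\sigma^{2}}$, then convexity of $p\mapsto\log\E[U^{p}]$ gives $\E[U^{p}]\geq e^{(2p-3)\sigma^{2}}$ for $3/2<p\leq2$.
\end{rem}

\subsection{Identification of the thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:rwm}, in each case we have to decide whether $\bar{H}<\infty$. Let $Q^{+},Q^{-}\in\mathcal{M}(\sigma)$ be the noises obtained by applying Lemma~\ref{lem:twins} with parameter $\sigma(x)$ at each $x$.

\emph{Part 1.} If ${\rm ess}\inf\gamma>0$, then $\bar{H}<\infty$ for every noise in $\mathcal{M}(\sigma)$ by Lemma~\ref{lem:interval}. Conversely, for the noise $Q^{-}$, independence and (\ref{eq:twins}) give
\[
\hat{\alpha}(x,y)\leq\E[U_{x}\one_{\{U_{y}>0\}}]\wedge\E[\bar{r}(x,y)U_{y}\one_{\{U_{x}>0\}}]\leq2\Big\{\frac{1}{s(y)}\wedge\frac{\bar{r}(x,y)}{s(x)}\Big\}.
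\]
So $\hat{\varrho}\leq2\gamma$, and $H\geq1/(2\gamma)$ by (\ref{eq:jensen}). Hence $Q^{-}$ violates (\ref{eq:F}) when ${\rm ess}\inf\gamma=0$. If $\sigma$ is bounded, then $\gamma(x)\geq\ell_{x}(1)/\sup s\geq\delta/\sup s$, by the first step in the proof of Lemma~\ref{lem:escape}. If $\sigma\to\infty$, then $\gamma(x)\leq\int\varphi(z)s(x+z)^{-1}\dd z\to0$ as $|x|\to\infty$, by dominated convergence.

\emph{Part 2, necessity.} For the log-normal noise, $\E[U_{x}^{1/2}]=e^{-\sigma^{2}(x)/8}$. Bounding a minimum by a geometric mean, we get
\[
\hat{\alpha}(x,y)\leq1\wedge\big\{\bar{r}(x,y)^{1/2}e^{-\sigma^{2}(x)/8}\big\}.
\]
When $y\sim\bar{q}(x,\cdot)$, (\ref{eq:taylor}) bounds $\log\bar{r}(x,y)$ above by a $N(0,hG(x)^{2})$ variable. Splitting according to whether this variable exceeds $\sigma^{2}(x)/8$, we find
\begin{equation}
\frac{1}{H(x)}\leq\hat{\varrho}(x)\leq\exp\Big\{-\frac{\sigma^{4}(x)}{128hG(x)^{2}}\Big\}+\exp\Big\{-\frac{\sigma^{2}(x)}{16}\Big\},\label{eq:lognormal}
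\end{equation}
where the first term is zero if $G(x)=0$. If $\bar{H}<\infty$, then for almost every $x$ one of the two terms is at least $1/(2\bar{H})$, and so
\[
\sigma^{2}(x)\leq\{128h\log(2\bar{H})\}^{1/2}G(x)+16\log(2\bar{H}).
\]

\emph{Part 2, sufficiency.} Suppose that $\sigma^{2}\leq C(1+G)$ almost everywhere, and fix an $x$ at which this holds. Let $t:=1+3C/2$, and let $\xi$ be a unit vector with $\nabla V(x)=G(x)\xi$. Let $B$ be the ball of radius $1$ centred at $x-t\xi$. Then $\eta:=\bar{q}(x,B)>0$ does not depend on $x$. By (\ref{eq:taylor}) and the Lipschitz property of $\nabla V$, almost every $y\in B$ satisfies
\[
\log\bar{r}(x,y)\geq\frac{3C}{2}G(x)-\frac{L(t+1)^{2}}{2},\qquad\sigma^{2}(y)\leq C\{1+G(x)+L(t+1)\}.
\]
Consequently
\[
\log\bar{r}(x,y)-\frac{\sigma^{2}(y)}{2}-\sigma^{2}(x)\geq-C',\qquad C':=\frac{L(t+1)^{2}+CL(t+1)+3C}{2}.
\]
The median of $U_{y}$ is $e^{-\sigma^{2}(y)/2}$, so for these $y$ we have $\bar{r}(x,y)U_{y}\geq e^{-C'}s(x)$ with probability at least $1/2$. It follows that
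\[
\frac{1}{\varrho(x,u)}\leq\frac{2}{\eta}\Big\{1+\frac{e^{C'}u}{s(x)}\Big\},
\]
and integrating against $\nu_{x}$ gives $H(x)\leq2(1+e^{C'})/\eta$.

\emph{Part 3.} The stated condition says that $s/\kappa$ is essentially bounded. By Lemma~\ref{lem:interval}, this is necessary for $\bar{H}<\infty$ whatever the noise. It is sufficient for the noise $Q^{+}$, by (\ref{eq:twins}) and Proposition~\ref{prop:threehalves}.
\end{proof}

\begin{rem}
Since Lemma~\ref{lem:interval} uses only $s$, parts 1 and 3 remain true if $\mathcal{M}(\sigma)$ is replaced by the larger set of all noises with second moment $s=e^{\sigma^{2}}$. Under (A), they therefore give the weakest sufficient condition and the strongest necessary condition for (\ref{eq:F}) that can be stated in terms of a function $s>1$. Prescribing the higher moments as in (\ref{eq:moments}) changes neither.
\end{rem}

\section{On moment conditions for the function}

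In this section $P$ is any $\pi$-reversible, $\pi$-irreducible kernel on a standard Borel space $\mathsf{E}$, with $\varrho(x):=P(x,\mathsf{E}\setminus\{x\})>0$ for all $x$. Its jump kernel $\tilde{P}(x,A):=P(x,A\setminus\{x\})/\varrho(x)$ is reversible with respect to the probability measure proportional to $\varrho(x)\pi(\dd x)$. Corollary~1 of \citet{DL18} states that if $\tilde{P}$ is variance bounding, then $f\in L_{0}^{2}(\pi)$ has $\var(f,P)<\infty$ if and only if $\pi(f^{2}/\varrho)<\infty$. One might hope to treat other chains with a different weight or a different power of $|f|$. The following converse rules this out. It is similar in spirit to the classical fact that a normalized unconditional basis of a Hilbert space is equivalent to an orthonormal one \citep{Lo39}.

\begin{thm}
\label{thm:modulus}Let $P$ be as above. If $\tilde{P}$ is not variance bounding, there are $f_{1},f_{2}\in L_{0}^{2}(\pi)$ such that
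\[
|f_{1}|=|f_{2}|,\qquad\var(f_{1},P)<\infty,\qquad\var(f_{2},P)=\infty.
\]
Hence $|f|$ determines whether $\var(f,P)<\infty$, for $f\in L_{0}^{2}(\pi)$, if and only if $\tilde{P}$ is variance bounding.
\end{thm}

Let $\Gamma(\dd x,\dd y):=\pi(\dd x)\varrho(x)\tilde{P}(x,\dd y)$, a symmetric measure with no mass on the diagonal. Write $m(A):=\Gamma(A\times\mathsf{E})\leq\pi(A)$ and $\partial(A):=\Gamma(A\times A^{\complement})=\mathcal{E}_{P}(\one_{A})$.

\begin{lem}
\label{lem:traps}If $\Gap(\tilde{P})=0$, there are disjoint sets $A_{1},A_{2},\ldots$ with $m(A_{n})>0$, and partitions $A_{n}=B_{n}\cup B_{n}'$, such that
\[
\partial(A_{n})\leq2^{-n-1}m(A_{n}),\qquad\Gamma(B_{n}\times B_{n}')\geq m(A_{n})/8.
\]
\end{lem}

\begin{proof}
By Cheeger's inequality \citep{LS88}, a reversible kernel with zero right spectral gap has zero conductance. So there are sets $C_{n}$ with $0<m(C_{n})\leq m(\mathsf{E})/2$ and $\partial(C_{n})/m(C_{n})\to0$. We claim that $m(C_{n})\to0$. Let $R(\dd x,\dd y):=\pi(\dd x)\sum_{k\geq1}2^{-k}P^{k}(x,\dd y)$. A stationary path from $C_{n}$ to its complement must cross at some step, so
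\[
R(C_{n}\times C_{n}^{\complement})\leq\sum_{k\geq1}k2^{-k}\partial(C_{n})\to0.
\]
Irreducibility gives $\pi\otimes\pi\ll R$, and hence $\pi(C_{n})\pi(C_{n}^{\complement})\to0$. This product is at least $m(C_{n})m(\mathsf{E})/2$, which proves the claim.

Passing to a subsequence, we may assume that $\partial(C_{n})+\sum_{j>n}m(C_{j})\leq2^{-n-2}m(C_{n})$ for all $n$. The sets $A_{n}:=C_{n}\setminus\bigcup_{j>n}C_{j}$ are disjoint, $m(A_{n})\geq m(C_{n})/2$, and
\[
\partial(A_{n})\leq\partial(C_{n})+m(C_{n}\setminus A_{n})\leq2^{-n-1}m(A_{n}).
\]
In particular $\Gamma(A_{n}\times A_{n})\geq3m(A_{n})/4$. The space $\mathsf{E}$ has a refining sequence of finite partitions that separates points, and $\Gamma$ does not charge the diagonal. So $A_{n}$ has a finite partition $(D_{i})$ with $\sum_{i\neq j}\Gamma(D_{i}\times D_{j})\geq m(A_{n})/2$. Assign each $D_{i}$ to $B_{n}$ or $B_{n}'$ by an independent fair coin. The expectation of $\Gamma(B_{n}\times B_{n}')$ is at least $m(A_{n})/8$, so some assignment achieves this bound.
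\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
With the sets of Lemma~\ref{lem:traps}, put $w_{n}:=\Gamma(B_{n}\times B_{n}')$ and
\[
\psi_{n}(x):=w_{n}^{-1/2}\big\{\one_{B_{n}}(x)P(x,B_{n}')-\one_{B_{n}'}(x)P(x,B_{n})\big\}.
\]
These functions have disjoint supports, $\pi(\psi_{n}^{2})\leq2$ and $\pi(|\psi_{n}|)=2w_{n}^{1/2}$. By reversibility,
\begin{equation}
\pi(\psi_{n}g)=w_{n}^{-1/2}\int_{B_{n}\times B_{n}'}[g(x)-g(y)]\,\Gamma(\dd x,\dd y),\qquad g\in L^{2}(\pi).\label{eq:flow}
\end{equation}
Let $a_{n}:=1/n$ for $n\geq2$, and $a_{1}:=w_{1}^{-1/2}\sum_{n\geq2}a_{n}w_{n}^{1/2}$, which is finite because $\sum_{n}w_{n}\leq1$. Define
\[
f_{1}:=\sum_{n\geq1}a_{n}\psi_{n},\qquad f_{2}:=-a_{1}|\psi_{1}|+\sum_{n\geq2}a_{n}|\psi_{n}|.
\]
Both are in $L^{2}(\pi)$, and $|f_{1}|=|f_{2}|$. The first is centred by (\ref{eq:flow}), and the second by the choice of $a_{1}$.

The sets $B_{n}\times B_{n}'$ and their reflections are all disjoint. So (\ref{eq:flow}) and the Cauchy--Schwarz inequality give $\pi(f_{1}g)^{2}\leq\mathcal{E}_{P}(g)\sum_{n}a_{n}^{2}$, and $\|f_{1}\|_{P}<\infty$. On the other hand, for $n\geq2$,
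\[
\pi(f_{2}\one_{A_{n}})^{2}=\frac{4w_{n}}{n^{2}}\geq\frac{m(A_{n})}{2n^{2}}\geq\frac{2^{n}}{n^{2}}\,\mathcal{E}_{P}(\one_{A_{n}}).
\]
The left side is positive and $2^{n}/n^{2}\to\infty$, so $\|f_{2}\|_{P}=\infty$. The first assertion now follows from (\ref{eq:variational}). The second follows from the first and Corollary~1 of \citet{DL18}.
\end{proof}

\end{document}
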